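\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\EXT}{\mathrm{EXT}}
\allowdisplaybreaks

\begin{document}

\title{\textbf{A semidefinite hierarchy attains the one-shot limits of one-way key distillation and private communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-shot, one-way distillable key counts the secret bits obtainable from one copy of a state, or one use of a channel, with forward public communication and infidelity at most $\eps$. Singh and Wilde bounded it by a semidefinite program, and Singh, Horodecki, Philip, and Wilde later gave a family of bounds based on $\ell$-extendibility. For all finite-dimensional states and channels, we construct a hierarchy of semidefinite upper bounds that reaches the exact value. Level $N$ determines the optimal fidelity of a $k$-valued key up to relative error $O(k^4d_B^4/N^2)$, where $d_B$ is the receiver's dimension. For each resource and each $\eps<1$, some finite level equals the one-shot key. Each fixed level has size polynomial in the dimensions and in $1/(1-\eps)$. Level two is never weaker than the Singh--Wilde bound, and level $\ell$ is never weaker than the $\ell$-extendibility bound. For $n$ uses of a qubit erasure channel with erasure probability in $(3/7,1/2)$ and fixed $\eps\in(0,1/2)$, level three improves on all of these bounds at once, by an amount linear in $n$ for large $n$. Finally, at an error inverse-polynomial in the input dimension $d_A$, approximating the key of a channel within $(1-c)\log_2d_A$ bits is NP-hard for every fixed $c\in(0,1)$.
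\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

A converse bound tells the designer of a key distribution protocol how much room for improvement is left. For this purpose the bound has to be computable, and it should be possible to tighten it with more computation when it does not match the best known protocol. We give bounds with both properties for local operations and one-way classical communication (one-way LOCC). All systems are finite-dimensional, and the error is the infidelity with a private state.

\subsection{Secret-key distillation from states}

Devetak and Winter characterized the asymptotic rate of one-way key distillation~\cite{DW05}. In the one-shot setting, Wilde, Tomamichel, and Berta bounded the key by a hypothesis test against separable states~\cite{WTB17}, which are hard to optimize over. The main theorem of Singh and Wilde~\cite[Theorem~2]{SW24} gives a semidefinite bound, obtained by testing the state against the second marginal of its own extensions. It applies when the optimal type-II error exceeds $\eps$. Singh, Horodecki, Philip, and Wilde~\cite{SHPW25} then found a semidefinite bound for each $\ell\ge2$ by testing against $\ell$-extendible states. Their bounds coincide with those known for entanglement distillation~\cite{KDWW21} and tend to the bound of~\cite{WTB17} as $\ell\to\infty$.

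To our knowledge, these are the strongest efficiently computable one-shot bounds for general states. Even their infimum can be far from the distillable key, as Theorem~\ref{thm:erasure} shows. We construct a decreasing sequence of semidefinite bounds $K_N^\eps$ that dominates them level by level and converges to the distillable key itself.

\subsection{Private communication over channels}

Both~\cite{SW24} and~\cite{SHPW25} extend their bounds to the one-shot forward-assisted private capacity. Cheng, Hirche, and Tomamichel~\cite{CHT26} recently proved a one-shot converse for unassisted private communication that yields the exact strong converse exponent. It contains a supremum over input ensembles. They also show that the best key fidelity for a \emph{fixed} ensemble is a semidefinite program. Our hierarchy covers the optimization over the whole protocol.

Convergent hierarchies are known for tasks with no secrecy requirement. For entanglement transmission they are due to Berta, Borderi, Fawzi, and Scholz~\cite{BBFS22}; see also~\cite{KZ26}. The closest precedent in form is the work of Ta and Tran~\cite{TT26}, whose sum-of-squares hierarchy for classical message transmission has quadratically decreasing relative error. Secrecy adds a difficulty: the target state is itself a variable, with an unknown twisting unitary on shield systems of unrestricted dimension.

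\subsection{Methods used in this work}

We first merge Alice's instrument and the twisting unitary into one positive operator with linear constraints. Bob's shield can then be taken to have the dimension of his input, and the only nonconvex variable left is his decoding unitary. We relax this variable to its moments of bounded degree, in the manner of Lasserre~\cite{Las01}.

Convergence follows from the polynomial kernel method, as used on the sphere by Fang and Fawzi~\cite{FF21} and in~\cite{TT26}. Our kernel on the unitary group is a variant of the sine-weighted estimation scheme of Yang, Renner, and Chiribella~\cite{YRC20}. To analyze the low levels, we derive the monogamy inequalities of~\cite{SW24,SHPW25} using only polynomials of low degree. At level three we also use the symmetric form that underlies the converse of Morgan and Winter for degradable channels~\cite{MW14}.

\subsection{Summary of results and organization of the paper}

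Table~\ref{tab:results} lists the results. Section~\ref{sec:notation} fixes notation. Section~\ref{sec:task} defines the task and reduces it to bounded dimension. Section~\ref{sec:hierarchy} introduces the hierarchy. Sections~\ref{sec:states} and~\ref{sec:channels} treat states and channels, respectively. The appendices contain the longer proofs and the explicit semidefinite programs.

\begin{table}[ht]
\centering
\begin{tabular}{|p{6.1cm}|p{6.1cm}|l|}
\hline
Result & Setting & Reference\\
\hline\hline
Convergence, and exactness at a finite level & All states and channels, $\eps\in[0,1)$ & Theorems~\ref{thm:main}, \ref{thm:channel}\\
\hline
Domination of the bounds of~\cite{SW24,SHPW25} & All states and channels, $\eps\in[0,1)$ & Theorems~\ref{thm:compare}, \ref{thm:channel}\\
\hline
Improvement in rate at level three & Qubit erasure, $\frac37<p<\frac12$, $0<\eps<\frac12$ & Theorem~\ref{thm:erasure}\\
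\hline
Hardness of approximation & Channels, $\eps=1/(64d_A^9)$ & Theorem~\ref{thm:hard}\\
\hline
\end{tabular}
\caption{Results on the one-shot, one-way distillable key.}
\label{tab:results}
\end{table}

\section{Notation and preliminaries}\label{sec:notation}

We write $d_A$ for the dimension of $A$ and $\mathcal L(A)$ for the operators on $A$. Identity factors are often omitted. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The Choi operator of a channel $\mathcal N_{A\to B}$ is $\Gamma_{RB}=\sum_{i,j}\ket i\bra j_R\otimes\mathcal N(\ket i\bra j)$, and its Choi state is $\Gamma/d_A$. Integrals over the unitary group $\mathrm U(D)$ use the normalized Haar measure.

A one-way LOCC channel is a finite sum $\sum_t\mathcal E_t\otimes\mathcal D_t$, where $\{\mathcal E_t\}$ is an instrument of Alice and each $\mathcal D_t$ is a channel of Bob. A state $\sigma_{AB}$ is $\ell$-extendible if some state on $AB_1\cdots B_\ell$ has marginal $\sigma$ on every $AB_i$. The optimal type-II error in a hypothesis test is
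\begin{equation}
\beta^\eps(\rho\|\sigma)=\min\{\Tr[\Lambda\sigma]:0\le\Lambda\le I,\ \Tr[\Lambda\rho]\ge1-\eps\}.
\end{equation}

\section{One-way secret-key distillation}\label{sec:task}

\subsection{Private states and the one-shot key}

Let $\hat X$ and $X$ be the key registers of Alice and Bob, with basis $\ket0,\dots,\ket{k-1}$, and let $A'$ and $B'$ be their shields. Unitaries $T_x$ on $A'B'$ define the privacy test
\begin{equation}\label{eq:test}
\Pi=\frac1k\sum_{x,y}\ket{xx}\bra{yy}_{\hat XX}\otimes T_xT_y^\dagger .
\end{equation}
The private states of~\cite{HHHO09} are exactly the states supported on a projector of this form. For every state $\omega$,
\begin{equation}\label{eq:fidtest}
\max_{\gamma\text{ private}}F(\omega,\gamma)=\max_\Pi\Tr[\Pi\omega].
\end{equation}
Here ``$\le$'' follows from data processing under the test. For ``$\ge$'', take $\gamma=\Pi\omega\Pi/\Tr[\Pi\omega]$ and use Uhlmann's theorem.

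Let $F^\to(\rho,k)$ be the supremum of~\eqref{eq:fidtest} over all outputs $\omega$ of one-way LOCC channels on $\rho_{AB}$, with shields of any finite dimension. Proposition~\ref{prop:reduce} shows that it is attained. The one-shot, one-way distillable key defined in~\cite{SW24} is therefore
\begin{equation}\label{eq:key}
K_D^{\eps,\to}(\rho)=\log_2\max\{k:F^\to(\rho,k)\ge1-\eps\},\qquad\eps\in[0,1).
\end{equation}

Only finitely many $k$ matter. A separable state passes a privacy test with probability at most $1/k$~\cite{HHHO09,WTB17}. Put $d=\min\{d_A,d_B\}$. Dephasing the smaller system gives a separable state $\sigma$ with $\rho\le d\sigma$. Hence $F^\to(\rho,k)\le d/k$, and every $k$ in~\eqref{eq:key} satisfies
\begin{equation}\label{eq:kbar}
k\le\bar k:=\lfloor d/(1-\eps)\rfloor .
\end{equation}

\subsection{Earlier upper bounds}

Let $J=\max\beta^\eps(\rho_{AB}\|\omega_{AE})$, where the maximum is over extensions $\omega_{ABE}$ of $\rho$ with $E\cong B$. For $J>\eps$, the bound of~\cite[Theorem~2]{SW24} is
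\begin{align}
\SW^\eps(\rho)&=\frac12\log_2\left[\left(\frac{\sqrt{J(1-J)}+\sqrt{\eps(1-\eps)}}{J-\eps}\right)^2+1\right]\notag\\
&=-\log_2\sin\left(\arcsin\sqrt J-\arcsin\sqrt\eps\right).\label{eq:SW}
\end{align}
The two forms agree because the fraction is the cotangent of the angle in the second line. We set $\SW^\eps=\infty$ when $J\le\eps$. The clause of that theorem which asserts zero key is the case $\SW^\eps<1$.

Let $\beta_\ell=\max\beta^\eps(\rho\|\sigma)$ over $\ell$-extendible $\sigma$. The bound of~\cite[Theorem~2]{SHPW25} is
\begin{equation}\label{eq:EXT}
\EXT^\eps_\ell(\rho)=\log_2\frac{\ell-1}{\ell\beta_\ell-1},
\end{equation}
which we set to $\infty$ when $\ell\beta_\ell\le1$. The bound of~\cite{WTB17} is $\EXT^\eps_\infty=-\log_2\beta_\infty$, where $\beta_\infty$ is the same maximum over separable states.

\subsection{Reduction to bounded dimension}

Let $S$ be a copy of $B$, and let $D=kd_B$ be the dimension of $XS$. A unitary $U\in\mathrm U(D)$ defines an isometry from $B$ to $XS$ and its components,
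\begin{equation}
V(U)=U(\ket0_X\otimes I_{B\to S}),\qquad V_x(U)=\bra x_XV(U).
\end{equation}
Every isometry from $B$ to $XS$ arises in this way. Define the cone
\begin{equation}
\mathcal C=\{G_{AXS}\ge0:\ \bra x_XG\ket x_X=M_x\otimes I_S\text{ for some }M_x\in\mathcal L(A),\text{ for all }x\},
\end{equation}
and write $M(G)=\sum_xM_x$.

\begin{proposition}\label{prop:reduce}
For every state $\rho_{AB}$ and every $k$,
\begin{equation}\label{eq:reduce}
F^\to(\rho,k)=\max\ \frac1k\sum_t\Tr\left[G_tV(U_t)\rho V(U_t)^\dagger\right],
\end{equation}
where the maximum is over finite families $G_t\in\mathcal C$, $U_t\in\mathrm U(D)$ with $\sum_tM(G_t)=I_A$. A one-way LOCC protocol attains this value. Allowing continuous families, with integrals in place of sums, does not change it.
\end{proposition}

\begin{proof}
Fix a protocol, a test~\eqref{eq:test}, and a message $t$. Dilate $\mathcal E_t$ to an operator $\sum_x\ket x_{\hat X}\otimes L_x$, and $\mathcal D_t$ to an isometry $\sum_x\ket x_X\otimes W_x$. Extend $T_x$ by the identity to the dilating systems. After enlarging these systems if necessary, polar decomposition gives $W_x=Y_xV_x$ with $V_x=(W_x^\dagger W_x)^{1/2}$ and $Y_x$ an isometry. Choose $U_t$ with $V(U_t)=\sum_x\ket x\otimes V_x$, and set
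\begin{equation}
\Theta=\sum_x\bra x_X\otimes T_x^\dagger(L_x\otimes Y_x),\qquad G_t=\Theta^\dagger\Theta .
\end{equation}
The diagonal blocks of $G_t$ are $L_x^\dagger L_x\otimes I_S$. Thus $G_t\in\mathcal C$ and $\sum_tM(G_t)=I_A$. Since $\Theta V(U_t)=\sum_xT_x^\dagger(L_x\otimes W_x)$, we have
\begin{equation}\label{eq:branch}
\Tr[\Pi\,(\mathcal E_t\otimes\mathcal D_t)(\rho)]=\tfrac1k\Tr[G_tV(U_t)\rho V(U_t)^\dagger].
\end{equation}
Summing over $t$ proves ``$\le$''.

Conversely, take a feasible family, and let $M_{t,x}\otimes I_S$ be the diagonal blocks of $G_t$. Give Alice an ancilla $X'\cong X$ and put $L_{t,x}=\ket0_{X'}\otimes\sqrt{M_{t,x}}$. Regard $\sqrt{G_t}\ket x_X$ as a map from $AS$ to $AX'S$. It has the same Gram operator as $L_{t,x}\otimes I_S$, so
\begin{equation}
\sqrt{G_t}\ket x_X=T_{t,x}^\dagger(L_{t,x}\otimes I_S)
\end{equation}
for some unitary $T_{t,x}$. Alice applies the instrument with Kraus operators $\sum_x\ket x_{\hat X}\otimes L_{t,x}$, announces $t$, and stores a copy of $t$ in her shield. Bob applies $V(U_t)$. For the test with $T_x=\sum_t\ket t\bra t\otimes T_{t,x}$, equation~\eqref{eq:branch} holds again. This proves ``$\ge$''.

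Finally, $\Tr G=d_B\Tr M(G)$ on $\mathcal C$. The pairs $(M(G),\Tr[GV(U)\rho V(U)^\dagger])$ with $\Tr M(G)=d_A$ therefore form a compact set in a finite-dimensional space, and its convex hull is compact. Each feasible family, finite or continuous, gives a point of the hull with first coordinate $I_A$. Each such point comes from a finite family. This proves the remaining claims.
\end{proof}

\section{The moment hierarchy}\label{sec:hierarchy}

\subsection{Strategies of level \texorpdfstring{$N$}{N}}

Let $\mathcal P_N$ be the space of functions on $\mathrm U(D)$ given by polynomials of total degree at most $N$ in the entries of $U$ and $\bar U$.

\begin{definition}\label{def:strategy}
For $N\ge1$, a strategy of level $N$ is a linear map $\G:\mathcal P_{2N}\to\mathcal L(AXS)$ with the following properties.
\begin{enumerate}
\item[(G1)] $\sum_{i,j}\bra{a_i}\G(\bar p_ip_j)\ket{a_j}\ge0$ for all finite families of $p_i\in\mathcal P_N$ and vectors $a_i$ in $AXS$.
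\item[(G2)] $\bra x_X\G(p)\ket x_X=\M_x(p)\otimes I_S$ with $\M_x(p)\in\mathcal L(A)$, for all $x$ and $p$.
\item[(G3)] $\sum_x\M_x(1)=I_A$.
\end{enumerate}
For an operator-valued function $H=\sum_ip_iH_i$ with $p_i\in\mathcal P_{2N}$, write $\G[H]=\sum_i\Tr[\G(p_i)H_i]$, and define $\M_x[\cdot]$ likewise. Set
\begin{align}
F_N(\rho,k)&=\max_{\G}\ \tfrac1k\,\G[V\rho V^\dagger],\label{eq:FN}\\
K_N^\eps(\rho)&=\log_2\max\{k\le\bar k:F_N(\rho,k)\ge1-\eps\}.\label{eq:KN}
\end{align}
\end{definition}

Problem~\eqref{eq:FN} is a semidefinite program. For fixed $N$ its size is polynomial in $d_A$, $d_B$, and $k$ (Appendix~\ref{app:sdp}). Restricting a strategy gives $F_{N+1}\le F_N$.

The maximum exists for the following reason. Put $\mu=\sum_x\M_x(1)$. Pinching gives $\G(1)\le k\,\mu\otimes I$. The identity $\sum_i|U_{ij}|^2=1$ and (G1) give, by induction on the degree, $0\le\G(\bar pp)\le\G(1)$ for every monomial $p\in\mathcal P_N$. By the Cauchy--Schwarz inequality,
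\begin{equation}\label{eq:bounded}
|\bra a\G(\bar pq)\ket b|^2\le k^2\bra a\mu\ket a\bra b\mu\ket b
\end{equation}
for monomials $p,q\in\mathcal P_N$. The products $\bar pq$ span $\mathcal P_{2N}$, so the feasible set is compact.

\subsection{Monogamy at low levels}

Fix a strategy of level $N$, and let $R$ stand for any collection of auxiliary systems. For polynomial functions $v$ and $w$ of degree at most $N$, with values in $AXSR$ and $AR$ respectively, define
\begin{equation}
\|v\|_{\G}^2=\G[\Tr_Rvv^\dagger],\qquad\|w\|_x^2=\M_x[\Tr_Rww^\dagger].
\end{equation}
By (G1) and (G2), these come from positive semidefinite sesquilinear forms, so they obey the triangle inequality. We use three further rules.
\begin{enumerate}
\item[(R1)] If $w$ takes values in $ASR$, then $\|\ket x_X\otimes w\|_{\G}=\|w\|_x$. Hence $\|\sum_x\ket x\otimes w_x\|_{\G}\le\sum_x\|w_x\|_x$.
\item[(R2)] Let $O_j(U)$ act on auxiliary systems only, with $\sum_jO_j^\dagger O_j=I$ for all $U$. If $v$ and all $O_jv$ have degree at most $N$, then $\sum_j\|O_jv\|^2=\|v\|^2$ in either seminorm.
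\item[(R3)] If $\phi$ is a constant unit vector, then $\sum_x\|\phi\|_x^2=1$.
\end{enumerate}
Rules (R1) and (R3) restate (G2) and (G3). Rule (R2) holds because the partial traces on its two sides are the same function of $U$.

Define an operator $\Lambda_{AB}$ by $\Tr[\Lambda\sigma]=\frac1k\G[V\sigma V^\dagger]$ for all $\sigma$. The objective in~\eqref{eq:FN} is then $\Tr[\Lambda\rho]$. For actual protocols, parts (b) and (c) below correspond to~\cite[Theorem~1]{SHPW25} and~\cite[Lemma~2]{SW24}. We need them for all strategies.

\begin{lemma}\label{lem:monogamy}
For every strategy of level $N$, the following hold.
\begin{enumerate}
\item[(a)] $0\le\Lambda\le I$.
\item[(b)] If $1\le\ell\le N$, then $\sum_{i=1}^\ell\Lambda_{AB_i}\le\left(1+\frac{\ell-1}k\right)I$.
\item[(c)] If $N\ge2$, $\omega_{AB_1B_2}$ is a state, and $\lambda_i=\Tr[\Lambda\omega_{AB_i}]$, then
\[\arccos\sqrt{\lambda_1}+\arccos\sqrt{\lambda_2}\ge\arccos(1/k).\]
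\end{enumerate}
\end{lemma}

\begin{proof}
We have $k\bra\phi\Lambda\ket\phi=\|V\phi\|_{\G}^2\ge0$. The upper bound in (a) is the case $\ell=1$ of (b).

For (b), let $\phi$ be a unit vector in $AB_1\cdots B_\ell R$. For a string $y=(y_1,\dots,y_\ell)$ of key values, put $\phi_y=(V_{y_1}\otimes\cdots\otimes V_{y_\ell})\phi$, which has degree $\ell$. Let $n_i(y)$ be the number of indices $j$ with $y_j=y_i$. With the other entries of $y$ fixed, $\sum_{y_i}n_i(y)=k+\ell-1$. By (R2), (R1), and Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
k\bra\phi\Lambda_{AB_i}\ket\phi\le\sum_{(y_j)_{j\ne i}}\Big(\sum_{y_i}\|\phi_y\|_{y_i}\Big)^2\le(k+\ell-1)\sum_y\frac{\|\phi_y\|_{y_i}^2}{n_i(y)} .
\end{equation}
For each $y$ we have $\sum_i\|\phi_y\|_{y_i}^2/n_i(y)\le\sum_x\|\phi_y\|_x^2$. Moreover, $\sum_{x,y}\|\phi_y\|_x^2=1$ by (R2) and (R3). Summing~\eqref{eq:cs} over $i$ proves (b).

For (c), let $\phi$ purify $\omega$, take $\ell=2$, and set
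\begin{equation}
a=\sum_x\|\phi_{xx}\|_x^2,\qquad b_1=\sum_{x\ne z}\|\phi_{xz}\|_x^2,\qquad b_2=\sum_{x\ne z}\|\phi_{zx}\|_x^2 .
\end{equation}
Then $a+b_1+b_2\le1$. The first inequality in~\eqref{eq:cs}, followed by Cauchy--Schwarz and Minkowski's inequality, gives $\sqrt{k\lambda_i}\le\sqrt a+\sqrt{(k-1)b_i}$. Increase $a$ until $u=(\sqrt a,\sqrt{b_1},\sqrt{b_2})$ is a unit vector. Then $\sqrt{\lambda_i}\le u\cdot e_i$ for the unit vectors
\[e_1=(1,\sqrt{k-1},0)/\sqrt k,\qquad e_2=(1,0,\sqrt{k-1})/\sqrt k .\]
Since $e_1\cdot e_2=1/k$, the triangle inequality for angles proves (c).
\end{proof}

Level three implies a further constraint, in which two receivers share a subsystem.

\begin{proposition}\label{prop:three}
Let $\omega_{ACB_1B_2}$ be a state with $\omega_{ACB_1}=\omega_{ACB_2}$, and let $\rho_{AB}=\mathcal R_{CB_1\to B}(\omega_{ACB_1})$ for a channel $\mathcal R$. Then
\begin{equation}
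F_3(\rho,k)\le\frac12+\frac{d_C}{\sqrt k}.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

\section{Limits on secret-key distillation from bipartite states}\label{sec:states}

\subsection{Convergence to the one-shot distillable key}

The following kernel converts a strategy into a protocol. Put
\begin{equation}
\delta_N(D)=\left(\frac{\pi D(D+1)}{2N}\right)^2 .
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $D\ge2$ and $\delta_N(D)<1$. There are $f\in\mathcal P_N$ and $\eta\in[1-\delta_N(D),1]$ such that $\int|f(W)|^2dW=1$ and, for every $D\times D$ matrix $H$,
\begin{equation}\label{eq:kernel}
\int|f(W)|^2\,WHW^\dagger\,dW=\eta H+(1-\eta)\Tr[H]\frac ID .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

\begin{theorem}[Convergent bounds on the one-shot key]\label{thm:main}
Let $\rho_{AB}$ be a finite-dimensional state and let $\eps\in[0,1)$.
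\begin{enumerate}
\item[(a)] For all $k,N\ge1$,
\begin{equation}\label{eq:main}
\big(1-\delta_N(kd_B)\big)F_N(\rho,k)\le F^\to(\rho,k)\le F_N(\rho,k).
\end{equation}
\item[(b)] For all $N$, $K_D^{\eps,\to}(\rho)\le K_N^\eps(\rho)$. If $\delta\in(0,1-\eps)$ and $N\ge2\bar kd_B(\bar kd_B+1)/\sqrt\delta$, then also $K_N^\eps(\rho)\le K_D^{\eps+\delta,\to}(\rho)$.
\item[(c)] There is $N_0$, depending on $\rho$ and $\eps$, such that $K_N^\eps(\rho)=K_D^{\eps,\to}(\rho)$ for all $N\ge N_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
A family that is feasible in~\eqref{eq:reduce} defines the strategy $\G(p)=\sum_tp(U_t)G_t$, which has the same value. This proves the upper bound in (a).

For $k=1$ both fidelities equal one, and for $\delta_N(D)\ge1$ the lower bound is trivial. Otherwise take $f$ from Lemma~\ref{lem:kernel} and an optimal strategy $\G$. For $W\in\mathrm U(D)$, set
\begin{equation}
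G_W=\G\big(U\mapsto|f(WU^\dagger)|^2\big).
\end{equation}
The function $U\mapsto f(WU^\dagger)$ lies in $\mathcal P_N$, so $G_W\in\mathcal C$ by (G1) and (G2). Haar invariance gives $\int G_W\,dW=\G(1)$, and hence $\int M(G_W)\,dW=I_A$. Thus $(G_W,W)$ is a feasible continuous family in Proposition~\ref{prop:reduce}.

For fixed $U$, substitute $W\to WU$ and use $V(WU)=WV(U)$. Equation~\eqref{eq:kernel} gives
\begin{equation}
\int|f(WU^\dagger)|^2\,V(W)\rho V(W)^\dagger\,dW=\eta\,V(U)\rho V(U)^\dagger+(1-\eta)\,\rho_A\otimes\frac ID .
\end{equation}
Apply $\G[\cdot]$ to both sides as functions of $U$. Since $\G(1)\ge0$, the last term contributes a nonnegative amount. Therefore
\begin{equation}
F^\to(\rho,k)\ge\frac1k\int\Tr[G_WV(W)\rho V(W)^\dagger]\,dW\ge\eta\,F_N(\rho,k),
\end{equation}
which completes (a).

The first claim of (b) follows from (a) and~\eqref{eq:kbar}. Under the stated condition on $N$, we have $\delta_N(kd_B)\le\delta$ for all $k\le\bar k$. Then $F_N(\rho,k)\ge1-\eps$ implies $F^\to(\rho,k)\ge1-\eps-\delta$, which is the second claim.

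For (c), consider the finitely many $k\le\bar k$ with $F^\to(\rho,k)<1-\eps$. By (a), each of them has $F_N(\rho,k)<1-\eps$ for all large $N$. From then on, the sets in~\eqref{eq:key} and~\eqref{eq:KN} coincide.
\end{proof}

The error in~\eqref{eq:main} is relative, so the estimate remains informative when the optimal fidelity is small. It is also independent of $d_A$. For fixed $k$ and $d_B$, a semidefinite program of size polynomial in $d_A$ and $1/\delta$ thus determines $F^\to(\rho,k)$ within a factor $1-\delta$.

\subsection{Comparison with the extendibility bounds}

\begin{theorem}\label{thm:compare}
For every finite-dimensional state $\rho_{AB}$, every $\eps\in[0,1)$, and every integer $\ell\ge2$,
\begin{equation}
K_2^\eps(\rho)\le\SW^\eps(\rho),\qquad K_\ell^\eps(\rho)\le\EXT_\ell^\eps(\rho).
\end{equation}
\end{theorem}

\begin{proof}
Let $\log_2k=K_2^\eps(\rho)$, and take a strategy of level two with $\Tr[\Lambda\rho]\ge1-\eps$. By Lemma~\ref{lem:monogamy}(a), $\Lambda$ is feasible in the definition of $\beta^\eps$. For every extension $\omega_{ABE}$ of $\rho$, Lemma~\ref{lem:monogamy}(c) gives
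\[\arcsin\sqrt{\Tr[\Lambda\omega_{AE}]}\le\arcsin\sqrt\eps+\arcsin(1/k).\]
Hence $\arcsin\sqrt J-\arcsin\sqrt\eps\le\arcsin(1/k)$. By~\eqref{eq:SW}, this proves the first inequality.

Now let $\log_2k=K_\ell^\eps(\rho)$, and take a corresponding strategy of level $\ell$. Lemma~\ref{lem:monogamy}(b) gives $\ell\Tr[\Lambda\sigma]\le1+(\ell-1)/k$ for every $\ell$-extendible $\sigma$. Thus $\ell\beta_\ell-1\le(\ell-1)/k$, which proves the second inequality.
\end{proof}

\section{Forward-assisted private communication from channels}\label{sec:channels}

\subsection{The hierarchy for channels}

In a one-way protocol over $\mathcal N_{A\to B}$, Alice jointly prepares her key, her shield, the channel input, and a public message. Bob decodes the output using the message. Let $F^\to(\mathcal N,k)$ be the optimal fidelity with a private state, and define $K_D^{\eps,\to}(\mathcal N)$ by~\eqref{eq:key}. Singh and Wilde identify this quantity with the one-shot forward-assisted private capacity, and we use that term in this sense.

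For a state $\mu_R$, let $\rho_\mu=\sqrt\mu\,\Gamma_{RB}\sqrt\mu$. This is the output of $\mathcal N$ on a purification of $\mu^T$. Every preparation with average input $\mu^T$ can be obtained from that purification by an instrument on $R$. Conversely, an instrument on $R$ can be applied before the channel. Therefore
\begin{equation}\label{eq:chstate}
F^\to(\mathcal N,k)=\max_\mu F^\to(\rho_\mu,k).
\end{equation}
The maximum exists because $F^\to(\cdot,k)$, being a supremum of acceptance probabilities, is Lipschitz in trace norm.

Define $F_N(\mathcal N,k)$ by the program~\eqref{eq:FN}, with $R$ as Alice's system, $\Gamma$ in place of $\rho$, and (G3) replaced by $\sum_x\Tr\M_x(1)=1$. This is again a single semidefinite program. Define $K_N^\eps(\mathcal N)$ by~\eqref{eq:KN}.

For comparison, put $\SW^\eps(\mathcal N)=\sup_\mu\SW^\eps(\rho_\mu)$ and $\EXT_\ell^\eps(\mathcal N)=\sup_\mu\EXT_\ell^\eps(\rho_\mu)$. The channel bounds of~\cite[Theorem~4]{SW24} and~\cite[Theorem~3]{SHPW25} are at least as large as these, because their comparison channels produce admissible comparison states on every input.

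\begin{theorem}[Convergent bounds on the one-shot private capacity]\label{thm:channel}
Theorems~\ref{thm:main} and~\ref{thm:compare} hold with any finite-dimensional channel $\mathcal N_{A\to B}$ in place of $\rho_{AB}$.
\end{theorem}

\begin{proof}
We show that $F_N(\mathcal N,k)=\max_\mu F_N(\rho_\mu,k)$. If $\G$ is a strategy for $\rho_\mu$, then $\sqrt\mu\,\G(\cdot)\sqrt\mu$ is feasible for the channel program and has the same value.

Conversely, let $\G$ be feasible for the channel program, and put $\mu=\sum_x\M_x(1)$. Inequality~\eqref{eq:bounded} did not use (G3), and it shows that every $\G(p)$ is supported on the support of $\mu\otimes I$. Let $\mu^\perp$ project onto the kernel of $\mu$. Then
\[p\mapsto\mu^{-1/2}\G(p)\mu^{-1/2}+\tfrac1k\,p(I)\,\mu^\perp\otimes I_{XS}\]
satisfies (G1)--(G3), and its value on $\rho_\mu$ equals the value of $\G$ on $\Gamma$.

Maximizing over $\mu$ and using~\eqref{eq:chstate} now gives Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:compare} for channels. Parts (b) and (c) of Theorem~\ref{thm:main} follow from (a) as before.
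\end{proof}

\subsection{Erasure channels}

The qubit erasure channel is $\mathcal E_p(\sigma)=(1-p)\sigma+p\Tr[\sigma]\ket e\bra e$. It serves as a test case in both~\cite{SW24} and~\cite{SHPW25}.

\begin{theorem}\label{thm:erasure}
Fix $p,\eps\in(0,1/2)$. Let $\Omega_n$ be either $\mathcal E_p^{\otimes n}$ or its Choi state. Then $\SW^\eps(\Omega_n)=\infty$ for all large $n$, and
\begin{align}
\limsup_{n\to\infty}\frac1nK_3^\eps(\Omega_n)&\le2(1-2p),\label{eq:erup}\\
\liminf_{n\to\infty}\frac1n\inf_{2\le\ell\le\infty}\EXT_\ell^\eps(\Omega_n)&\ge1-\frac{5p}3.\label{eq:erlow}
\end{align}
In particular, for $p\in(3/7,1/2)$, level three gives a strictly smaller rate than all of these bounds.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:erasure}.
\end{proof}

As $p$ increases to $1/2$, the rate from level three tends to zero. The extendibility rates stay above $1/6$, even if $\ell$ depends on $n$. The theorem compares bounds that apply to every channel. The private capacity of this particular channel is $1-2p$, and a dedicated second-order analysis of its unassisted codes appears in~\cite{Wil26}.

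\subsection{Limits on efficiently computable bounds}

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time bound can replace the whole hierarchy. Related hardness results for communication without secrecy appear in~\cite{CLB10,DFKR25}. Our construction realizes a graph as an operator system of a channel, an idea from~\cite{DSW13}.

\begin{theorem}\label{thm:hard}
Let $H$ be a simple graph with $n$ vertices, at least one edge, and independence number $\alpha(H)$. One can construct in polynomial time a channel $\mathcal N_H$, with input dimension $n$ and rational Choi operator, such that
\begin{equation}\label{eq:hard}
K_D^{\eps,\to}(\mathcal N_H)=\log_2\alpha(H)\qquad\text{for }0\le\eps\le\frac1{64n^9}.
\end{equation}
Consequently, for every fixed $c\in(0,1)$, it is NP-hard to approximate $K_D^{\eps,\to}(\mathcal N)$ at $\eps=1/(64d_A^9)$ within $(1-c)\log_2d_A$ bits, meaning to output a number in
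\[\big[K_D^{\eps,\to}(\mathcal N),\ K_D^{\eps,\to}(\mathcal N)+(1-c)\log_2d_A\big].\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

The approximation here is one-sided, as is appropriate for an upper bound, and the hardness statement in the abstract holds only in this sense. For estimates that may err in both directions, the tolerance must be halved.

\section{Conclusion}

For finite-dimensional states and channels, the one-shot, one-way distillable key is the final value of a decreasing sequence of semidefinite bounds. The sequence dominates the extendibility bounds level by level, and its third level already improves on their infimum for a range of erasure channels.

Several questions remain. The programs are large even at low levels, and we have not evaluated them numerically. For $n$ copies of a resource their size is exponential in $n$, so a symmetry reduction would be useful. We have not shown that the rate in~\eqref{eq:main} is optimal, and we give no bound on $N_0$ that is uniform in the resource. Our hardness result also leaves open the complexity of approximation at constant error.

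\appendix

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}

Fix a strategy of level three, and let $\phi$ purify $\omega$. Let $W:CB_1\to BE$ be an isometric dilation of $\mathcal R$. Put $Y=VW:CB_1\to XSE$ and $Y_x=\bra x_XY$. Let $Z:CB_2\to X'S'E'$ be the same function of $U$ acting on the second receiver, and put $Z_x=\bra x_{X'}Z$. The value of the strategy is $\lambda=\frac1k\|Y\phi\|_{\G}^2$. Since the two marginals of $\omega$ agree,
\begin{equation}
a:=\sum_x\|Y_x\phi\|_x^2=\sum_x\|Z_x\phi\|_x^2 .
\end{equation}
Rules (R1)--(R3) and Cauchy--Schwarz give $\lambda\le a\le1$.

Both $Z^\dagger$ and $\bra c_CZ^\dagger$, for a basis vector $\ket c$ of $C$, have the form $OU^\dagger$ with $O$ a constant contraction. Together with $\sqrt{I-O^\dagger O}\,U^\dagger$, such an operator forms a family as in (R2). It therefore does not increase either seminorm when applied to auxiliary systems of a vector of degree at most two.

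Split $Y\phi=u+w$ into two vectors of degree at most three,
\begin{equation}
u=\sum_x\ket x_X\otimes Y_x(I-Z_x^\dagger Z_x)\phi,\qquad w=\sum_x\ket x_X\otimes Y_xZ_x^\dagger Z_x\phi .
\end{equation}
We have $(I-Z_x^\dagger Z_x)\phi=Z^\dagger\sum_{y\ne x}\ket y_{X'}\otimes Z_y\phi$. Hence
\begin{equation}
\|Y_x(I-Z_x^\dagger Z_x)\phi\|_x^2\le\|(I-Z_x^\dagger Z_x)\phi\|_x^2\le\sum_{y\ne x}\|Z_y\phi\|_x^2=\|\phi\|_x^2-\|Z_x\phi\|_x^2 .
\end{equation}
By (R1), (R3), and Cauchy--Schwarz, $\|u\|_{\G}\le\sqrt{k(1-a)}$.

In $w$, insert $\sum_c\ket c\bra c_C$ between $Y_x$ and $Z_x^\dagger$. The maps $Y_x\ket c:B_1\to SE$ and $\bra cZ^\dagger:X'S'E'\to B_2$ act on disjoint systems, so
\begin{equation}
w=\sum_c(\bra cZ^\dagger)\,w_c,\qquad w_c=\sum_x\ket x_X\ket x_{X'}\otimes(Y_x\ket c)Z_x\phi .
\end{equation}
Apply (R2) to the family $\{\bra x_{X'}\}_x$, then (R1), and then (R2) to $\{Y_y\ket c\}_y$. This gives
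\begin{equation}
\|w_c\|_{\G}^2=\sum_x\|(Y_x\ket c)Z_x\phi\|_x^2\le a .
\end{equation}
Thus $\|w\|_{\G}\le d_C\sqrt a$. With $r=d_C/\sqrt k$, the triangle inequality yields $\sqrt\lambda\le\sqrt{1-a}+r\sqrt a$, and so
\begin{equation}
2\lambda\le a+\big(\sqrt{1-a}+r\sqrt a\big)^2\le1+r+r^2 .
\end{equation}
For $r\le1$ this gives $\lambda\le\frac12+r$. For $r>1$ the claim follows from $\lambda\le1$. \qed

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

Put $L=\lfloor2N/(D(D+1))\rfloor$ and $\theta=\pi/(L+1)$. Then $L\ge3$ and $\theta^2\le\delta_N(D)$. The numbers $s_j=\sqrt{2/(L+1)}\sin((j+1)\theta)$, for $0\le j<L$, satisfy $\sum_js_j^2=1$ and $\sum_{j<L-1}s_js_{j+1}=\cos\theta$. For $0\le a<D$, define
\begin{equation}
\varphi_a(z)=z^{a(L+1)}\sum_{j=0}^{L-1}s_jz^j .
\end{equation}
One exponent is left unused between consecutive polynomials. In $L^2$ of the unit circle we therefore have
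\begin{equation}\label{eq:orth}
\langle\varphi_a,\varphi_b\rangle=\delta_{ab},\qquad\langle\varphi_a,z\varphi_b\rangle=\langle\varphi_a,\bar z\varphi_b\rangle=\delta_{ab}\cos\theta .
\end{equation}

The polynomial $h(z_1,\dots,z_D)=\det[\varphi_a(z_i)]_{a,i}$ is antisymmetric. Hence $f=h/\prod_{i<j}(z_i-z_j)$ is a symmetric polynomial, of degree at most
\begin{equation}
\sum_{a=0}^{D-1}\big(a(L+1)+L-1\big)-\frac{D(D-1)}2=\frac{LD(D+1)}2-D\le N .
\end{equation}
Evaluate $f$ at the eigenvalues of $W$. Their $j$th elementary symmetric polynomial has degree $j$ in the entries of $W$, so this defines a class function $f\in\mathcal P_N$.

Weyl's integration formula states that the eigenvalues of a Haar unitary have density $\prod_{i<j}|z_i-z_j|^2/D!$ on the torus. Under $|f(W)|^2dW$ they therefore have density $|h|^2/D!$. Expand both determinants in $|h|^2$. By~\eqref{eq:orth}, only equal permutations contribute to the integral of $1$, or of $z_i\bar z_j$ with $i\ne j$. These integrals equal $1$ and $\cos^2\theta$, respectively. Thus
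\begin{equation}
\int|f|^2dW=1,\qquad\int|f|^2\,|\Tr W|^2dW=D+D(D-1)\cos^2\theta .
\end{equation}

The left side of~\eqref{eq:kernel} defines a unital channel. It commutes with all unitary conjugations because $f$ is a class function. By Schur's lemma, it has the form on the right side for some $\eta$. Comparing the traces of the two sides as linear maps gives $D+D(D-1)\cos^2\theta=\eta D^2+1-\eta$. Therefore
\[\eta=\frac{1+D\cos^2\theta}{D+1}\in[\cos^2\theta,1],\]
and $\cos^2\theta\ge1-\theta^2\ge1-\delta_N(D)$. \qed

\section{Proof of Theorem~\ref{thm:erasure}}\label{app:erasure}

Each channel quantity is a supremum over the states $\rho_\mu$, which include the Choi state. It suffices to prove~\eqref{eq:erup} for the channel and the other claims for the Choi state. Fix $\nu>0$ with $q:=1-p-\nu>1/2$. Let $Z\subseteq\{1,\dots,n\}$ be the set of unerased positions. The event
\begin{equation}\label{eq:typical}
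qn\le|Z|\le(1-p+\nu)n
\end{equation}
fails with probability $\xi_n\to0$.

\paragraph{Upper bound at level three.}
Let $\mathcal E'$ be $\mathcal E_p^{\otimes n}$ conditioned on~\eqref{eq:typical}. It can be realized as follows. Draw $t$ from the conditional law of $|Z|$. Choose a uniformly random ordered partition $(Z_0,Z_1,Z_2)$ of the positions with $|Z_1|=|Z_2|=n-t$ and $|Z_0|=2t-n$. Place the qubits of $Z_0$ in a register $C$ of $m=\lfloor(1-2p+2\nu)n\rfloor$ qubits. For $i=1,2$, give $B_i$ the qubits of $Z_i$ and the classical label $(Z_0,Z_i)$. Pad unused space with a fixed state.

From $CB_1$, one can assemble the output with unerased set $Z_0\cup Z_1$, and the resulting channel is $\mathcal E'$. The construction is symmetric in $B_1$ and $B_2$. Proposition~\ref{prop:three} therefore applies to the output of $\mathcal E'$ on every input, with $d_C=2^m$. Since $0\le\Lambda\le I$, we obtain
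\begin{equation}
F_3(\mathcal E_p^{\otimes n},k)\le\frac12+\frac{2^m}{\sqrt k}+\xi_n .
\end{equation}
For large $n$ this gives $K_3^\eps(\mathcal E_p^{\otimes n})\le2m-2\log_2(\frac12-\eps-\xi_n)$. Dividing by $n$, and letting $n\to\infty$ and then $\nu\to0$, proves~\eqref{eq:erup}.

\paragraph{Lower bound on the earlier bounds.}
Let $\rho$ be the Choi state. Let $\Phi_Z$ project onto maximally entangled qubit pairs between Alice and Bob at all positions in $Z$. The projector
\[P=\sum_{|Z|\ge qn}\Phi_Z\otimes\ket e\bra e^{\otimes Z^c}\]
satisfies $\Tr[P\rho]\ge1-\xi_n$. Put $\gamma=(5q-2)/3$ and $\zeta=2^{-(2q-1)n}$. We claim that, for every $\ell$,
\begin{equation}\label{eq:erclaim}
\Big\|\sum_{i=1}^\ell P_{AB_i}\Big\|\le1+\zeta+2(\ell-1)2^{-\gamma n}.
\end{equation}

The sum is block diagonal in the erasure patterns $Z_1,\dots,Z_\ell$ of the receivers. In one block it equals $\sum_i\Phi^{(i)}_{Z_i}$, where the superscript names the receiver and only indices with $|Z_i|\ge qn$ occur. We use two elementary facts. First, $\|\Phi_Z^{(i)}\Phi_{Z'}^{(j)}\|=2^{-|Z\cap Z'|}$ for $i\ne j$, since each common position contributes a factor $1/2$. Second, for any projectors $P_i$,
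\begin{equation}\label{eq:gram}
\Big\|\sum_iP_i\Big\|=\max\Big\{\Big\|\sum_iv_i\Big\|^2:P_iv_i=v_i,\ \sum_i\|v_i\|^2=1\Big\}.
\end{equation}
In particular, a sum of at most $\ell$ projectors has norm at most $1+(\ell-1)\max_{i\ne j}\|P_iP_j\|$.

Take vectors $v_i$ as in~\eqref{eq:gram} for $P_i=\Phi_{Z_i}^{(i)}$, and put $Q_{j|i}=\Phi^{(j)}_{Z_j\setminus Z_i}$. Projectors on disjoint sets of positions commute, so for $i\ne j$,
\begin{equation}\label{eq:overlap}
|\langle v_i,v_j\rangle|=\big|\langle Q_{j|i}v_i,\ \Phi^{(i)}_{Z_i\cap Z_j}\Phi^{(j)}_{Z_i\cap Z_j}Q_{i|j}v_j\rangle\big|\le2^{-|Z_i\cap Z_j|}\|Q_{j|i}v_i\|\,\|Q_{i|j}v_j\| .
\end{equation}
The pairs with $|Z_i\cap Z_j|\ge\gamma n$ contribute at most $(\ell-1)2^{-\gamma n}$ to $\|\sum_iv_i\|^2$. Write $i\sim j$ for the other pairs of distinct indices. Every intersection has size at least $(2q-1)n$. By~\eqref{eq:overlap} and the inequality $ab\le(a^2+b^2)/2$, these pairs contribute at most
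\begin{equation}\label{eq:near}
\zeta\sum_i\Big\langle v_i,\sum_{j\sim i}Q_{j|i}v_i\Big\rangle .
\end{equation}
For fixed $i$, the sets $Z_j\setminus Z_i$ with $j\sim i$ have size at least $(q-\gamma)n$. They lie in $Z_i^c$, which has size at most $(1-q)n$. Any two of them thus share at least $(3q-1-2\gamma)n$ positions, and
\[\Big\|\sum_{j\sim i}Q_{j|i}\Big\|\le1+(\ell-1)2^{-(3q-1-2\gamma)n}.\]
Since $(2q-1)+(3q-1-2\gamma)=\gamma$, expression~\eqref{eq:near} is at most $\zeta+(\ell-1)2^{-\gamma n}$. Adding the diagonal terms proves~\eqref{eq:erclaim}.

Now put $P'=P/(1+\zeta)$. Then $\Tr[P'\rho]\to1$, so $P'$ is a feasible test for all large $n$. By~\eqref{eq:erclaim},
\[\ell\beta_\ell-1\le(\ell-1)2^{1-\gamma n}\]
for all $\ell$ simultaneously. Since $\beta_\infty\le\beta_\ell$ for all $\ell$, also $\beta_\infty\le2^{1-\gamma n}$. Hence $\EXT_\ell^\eps(\rho)\ge\gamma n-1$ for $2\le\ell\le\infty$. Letting $\nu\to0$ proves~\eqref{eq:erlow}.

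Finally, the case $\ell=2$ of~\eqref{eq:erclaim} gives $\Tr[P'\omega_{AE}]\le1+2^{1-\gamma n}-\Tr[P'\rho]$ for every extension $\omega_{ABE}$ of $\rho$. Thus $J\to0$, and $\SW^\eps(\rho)=\infty$ for large $n$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Let $m\le n^2$ be the number of ordered pairs $(u,v)$ of adjacent vertices. Define isometries from $\mathbb C^n$ to $\mathbb C^2\otimes\mathbb C^n$ by
\[Y\ket w=\ket{0,w}\ \text{ for all }w,\qquad Y_{uv}\ket v=\ket{0,u},\qquad Y_{uv}\ket w=\ket{1,w}\ \text{ for }w\ne v .\]
Then $Y^\dagger Y_{uv}=\ket u\bra v$. Let $\mathcal N_H$ have the Kraus operators $\ket{uv}\otimes Y/\sqrt{2m}$ and $\ket{uv}\otimes Y_{uv}/\sqrt{2m}$, where $(u,v)$ ranges over the adjacent pairs. Its output dimension is at most $2n^3$, and its Choi operator is rational.

Let $P$ project onto the span of an independent set. Then $P\ket u\bra vP=0$ for adjacent $u,v$, so $PE^\dagger E'P$ is a multiple of $P$ for all Kraus operators $E,E'$. This is the Knill--Laflamme condition for perfect correctability~\cite{KL97}. Alice and Bob can thus share a maximally entangled state of Schmidt rank $\alpha(H)$, which proves ``$\ge$'' in~\eqref{eq:hard}.

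Conversely, suppose that $F^\to(\rho_\mu,k)\ge1-\eps$ for some $\mu$. Then $k\le n$ by~\eqref{eq:kbar}. Take an optimal family in Proposition~\ref{prop:reduce}, and put
\[Q_{t,x}=V_x(U_t)^\dagger V_x(U_t),\qquad s_{t,x}=\max_{\|\psi\|=1}\Tr[Q_{t,x}\mathcal N_H(\ket\psi\bra\psi)].\]
We have $\Tr[(M_{t,x}\otimes Q_{t,x})\rho_\mu]\le\Tr[\mu M_{t,x}]\,s_{t,x}$. The triangle inequality and Cauchy--Schwarz give
\begin{equation}
1-\eps\le\frac1k\sum_t\Big(\sum_x\sqrt{\Tr[(M_{t,x}\otimes Q_{t,x})\rho_\mu]}\Big)^2\le\sum_t\Tr[\mu M(G_t)]\ \frac1k\sum_xs_{t,x}.
\end{equation}
The weights $\Tr[\mu M(G_t)]$ sum to one, so some $t$ has $\frac1k\sum_xs_{t,x}\ge1-\eps$. We obtain a measurement $\{Q_x\}$ and unit vectors $\psi_x$, each decoded with error at most $n\eps$. For $x\ne y$ and Kraus operators $E,E'$,
\begin{equation}
|\langle E\psi_x,E'\psi_y\rangle|\le\|\sqrt{Q_x}E'\psi_y\|+\|\sqrt{I-Q_x}E\psi_x\|\le2\sqrt{n\eps}.
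\end{equation}
Put $\kappa=1/(2n^2)$, so that $4m\sqrt{n\eps}\le\kappa$. For $x\ne y$ and adjacent $u,v$, it follows that
\begin{equation}\label{eq:small}
|\langle\psi_x,\psi_y\rangle|\le\kappa,\qquad|\psi_x(u)|\,|\psi_y(v)|\le\kappa .
\end{equation}

Let $Z_x=\{u:|\psi_x(u)|^2>\kappa\}$. By~\eqref{eq:small}, no edge joins $Z_x$ to $Z_y$ for $x\ne y$. Suppose that the union of some $j$ of these sets has fewer than $j$ elements. Then a combination $\chi=\sum_xc_x\psi_x$ of the corresponding vectors, with $\sum_x|c_x|^2=1$, vanishes on that union. Each remaining coordinate has squared modulus at most $j\kappa$, so $\|\chi\|^2\le nj\kappa\le1/2$. But~\eqref{eq:small} gives $\|\chi\|^2\ge1-(j-1)\kappa>1/2$, a contradiction. By Hall's theorem, the sets $Z_x$ have distinct representatives. These form an independent set of size $k$, which proves~\eqref{eq:hard}.

Zuckerman~\cite{Zuc07} proved that, for every $c>0$, it is NP-hard to approximate the clique number of an $n$-vertex graph within a factor $n^{1-c}$. Passing to complements gives the same statement for $\alpha(H)$. A number in the interval stated in the theorem would provide such an approximation. \qed

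\section{Semidefinite programs}\label{app:sdp}

There are $s=\binom{2D^2+2N}{2N}$ formal monomials of degree at most $2N$ in the variables $U_{ij}$ and $\bar U_{ij}$. Introduce a matrix variable $\G(p)\in\mathcal L(AXS)$ for each of them. Condition (G1) says that the block matrix $[\G(\bar pq)]_{p,q}$, indexed by the monomials of degree at most $N$, is positive semidefinite. This matrix has order $d_AD\binom{2D^2+N}{N}$. Conditions (G2) and (G3), the channel normalization, and the objective are linear.

It remains to impose $\G(q)=0$ for every formal polynomial $q$ of degree at most $2N$ that vanishes on $\mathrm U(D)$. A basis of these relations can be computed exactly. The complexified left-invariant vector fields act as the derivations
\begin{equation}
\partial_{ab}U_{ij}=\delta_{bj}U_{ia},\qquad\partial_{ab}\bar U_{ij}=-\delta_{aj}\bar U_{ib},
\end{equation}
which preserve degree and have integer matrices. The group is connected and polynomials are analytic. Hence $q$ vanishes on $\mathrm U(D)$ if and only if $(\partial_{a_1b_1}\cdots\partial_{a_rb_r}q)(I)=0$ for all $r\ge0$ and all indices.

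To find a basis of these functionals, start with evaluation at $I$. Repeatedly compose the functionals found so far with the $\partial_{ab}$, and keep each result that is linearly independent of those already kept. The process stops after at most $s$ additions. It uses rational linear algebra and takes time polynomial in $s$.

The program can therefore be written down in time polynomial in $d_A$ and $s$, where
\begin{equation}
s\le\min\big\{(2D^2+1)^{2N},\ (2N+1)^{2D^2}\big\}.
\end{equation}
This is polynomial in $D=kd_B$ for fixed $N$, and polynomial in $N$ for fixed $D$. The bound $K_N^\eps$ involves at most $\bar k$ such programs.

\end{document}
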